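\documentclass[a4paper,11pt]{article}

\usepackage{a4wide}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[colorlinks,bookmarks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bphi}{\overline{\phi}}

\title{Partial autocorrelations of nearly unstable autoregressive processes: a duality between roughness and long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We study the partial autocorrelations of AR($\infty$) processes with coefficients $a\phi_i$, where $\phi$ is an aperiodic probability distribution and $a$ may tend to one. They are hitting probabilities of an oscillating geometric sum. When $\phi_k$ is regularly varying with index $-1-\alpha$, $0<\alpha<1$, we find their behavior at large lags $k$, uniformly in $a$. At the unit root it is $\min(\alpha,1-\alpha)/k$. Conversely, an averaged law $\theta/k$ with $\theta>0$ holds at the unit root if and only if $\theta\leq 1/2$ and the tail of $\phi$ is regularly varying with exponent $\theta$ or $1-\theta$. For non-increasing $\phi$ with tail exponent $\alpha>1/2$, this symmetry is exact: deleting the first partial autocorrelation of this rough model at the unit root leaves those of a stationary long memory model with tail exponent $1-\alpha$.
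\end{abstract}

\section{Introduction}

An autoregressive process of infinite order with non-negative coefficients can be written
\begin{equation}\label{ar}
y_t=\varepsilon_t+a\sum_{i\geq 1}\phi_i\,y_{t-i},
\end{equation}
where $\phi$ is a probability distribution and the $\varepsilon_t$ are iid, centered, with unit variance. It is nearly unstable when $a$ is slightly below one. Jaisson and Rosenbaum \cite{JR} identified its behavior on long time scales. If $\phi$ has a finite mean, the limit is of Ornstein-Uhlenbeck type. If the tail of $\phi$ decays as $k^{-\alpha}$ with $0<\alpha<1$, it is fractional: rough with Hurst parameter $\alpha-1/2$ when $\alpha>1/2$, and of long memory type when $\alpha<1/2$. They propose both regimes as models for the log-volatility of financial assets.

\medskip
In practice, one fits autoregressions of finite order $k$ and looks at their last coefficient, the partial autocorrelation $\kappa_k$. We ask how much of the above classification can be read from this sequence. In particular, does its decay tell a rough process from a long memory one?

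\medskip
For a fixed stationary process, the decay of $\kappa_k$ has been much studied. Hosking \cite{Ho} showed that $\kappa_k=d/(k-d)$ for the ARFIMA$(0,d,0)$ model. Inoue \cite{I00,I08} proved that $\kappa_k\sim d/k$ for $0<d<1/2$ when both the autoregressive and the moving average coefficients are regularly varying. The same law holds for ARFIMA models with $-1/2<d<0$ \cite{IK04,I08} and for ARMA-type models driven by fractional Gaussian noise \cite{CK}. Remainder terms are studied in \cite{BIK,Cai,CK}. The emergence of a spectral singularity is analyzed in \cite{CIK}, for a different and explicit family of Toeplitz symbols. To our knowledge, the uniformity in $a$, the case of general coefficients with $\alpha\geq 1/2$ and the converse problem have not been treated.

\medskip
Our method relies on the non-negativity of all the coefficients, which the works above do not require. The analysis in \cite{JR} rests on sums of a geometric number of steps with law $\phi$. We reverse the direction of such a sum each time it jumps over the window $\{1,\ldots,k\}$. The point where it enters the window then has the coefficients of the fitted autoregression as its distribution. This is a probabilistic form of the alternating projection series of Inoue and Kasahara \cite{IK06}. The walk is a variant of Kemperman's oscillating random walk \cite{Ke}, for which the threshold $\alpha=1/2$ between transience and recurrence is classical \cite{RF}. Two elementary identities then convert limit theorems for the walk into limit theorems for $\kappa_k$.

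\medskip
Let $\phi$ be aperiodic. We show that the partial autocorrelations at the unit root are summable exactly when $\phi$ has a finite mean. If $\phi_k$ is regularly varying with index $-1-\alpha$, $0<\alpha<1$, we give an equivalent of $\kappa_k$ which is uniform in $a$. At the unit root it reads
$$\kappa_k\sim\frac{\min(\alpha,1-\alpha)}{k}.$$
An averaged version needs only regular variation of the tail of $\phi$, and this condition is also necessary. Thus the decay of the partial autocorrelations determines $\alpha$ up to the reflection $\alpha\leftrightarrow 1-\alpha$, and no further. Finally, for non-increasing $\phi$ with $\alpha>1/2$, we construct a long memory model whose partial autocorrelations are exactly those of the rough model at the unit root, shifted by one lag.

\medskip
Section \ref{gs} introduces the oscillating geometric sums. Section \ref{asy} describes the limit $a\to1$ and shows that, when $\phi$ has infinite mean, it is what the empirical partial autocorrelations estimate. The main results are stated and proved in Section \ref{result}, and Section \ref{volat} discusses volatility modeling. Technical proofs are in the appendix.

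\section{Oscillating geometric sums}\label{gs}

\subsection{Geometric sums and finite predictors}\label{fp}

Let $X,X_1,X_2,\ldots$ be iid with $\Pb[X=i]=\phi_i$, $i\geq1$. We write
$$\bphi(x)=\Pb[X>x],\qquad A(z)=1-\sum_{i\geq1}\phi_iz^i,\qquad \psi^a=\sum_{l\geq0}(a\phi)^{*l}.$$
For $0<a<1$, the stationary solution of \eqref{ar} is $y_t=\sum_j\psi^a_j\varepsilon_{t-j}$. Its autocovariance
$$\gamma_a(h)=\sum_{j\geq0}\psi^a_j\psi^a_{j+|h|}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos(h\omega)}{|1-a+aA(e^{i\omega})|^2}\,d\omega$$
satisfies the Yule-Walker equations
\begin{equation}\label{yw}
\gamma_a(h)=a\sum_{i\geq1}\phi_i\gamma_a(h-i),\qquad h\geq1.
\end{equation}
The best linear predictor of $y_0$ given $y_{-1},\ldots,y_{-k}$ is $\sum_{j=1}^k\phi_{k,j}(a)y_{-j}$. Its coefficients are the unique solution of
\begin{equation}\label{fyw}
\gamma_a(l)=\sum_{j=1}^k\phi_{k,j}(a)\gamma_a(l-j),\qquad 1\leq l\leq k,
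\end{equation}
and the partial autocorrelation at lag $k$ is $\kappa_k(a)=\phi_{k,k}(a)$. We omit $a$ when it is fixed. The Durbin-Levinson recursion \cite[Section 5.2]{BD} states that
\begin{equation}\label{dl}
\phi_{k,j}=\phi_{k-1,j}-\kappa_k\phi_{k-1,k-j},\qquad 1\leq j<k.
\end{equation}

For given $k$, consider the walk which starts from $S_0=0$ and always moves towards the window $\{1,\ldots,k\}$:
$$S_{s+1}=\begin{cases}S_s+X_{s+1}&\text{if }S_s\leq0,\\ S_s-X_{s+1}&\text{if }S_s>k.\end{cases}$$
It is stopped at the first time $\tau_k\in\{1,2,\ldots,\infty\}$ at which it lies in the window.

\begin{proposition}\label{rep}
For $0<a<1$ and $1\leq j\leq k$,
\begin{equation}\label{hit}
\phi_{k,j}(a)=\E\big[a^{\tau_k};\ \tau_k<\infty,\ S_{\tau_k}=j\big].
\end{equation}
\end{proposition}

\begin{proof}
Fix $1\leq l\leq k$ and set $g(x)=\gamma_a(l-x)$. If $x\leq0$, then \eqref{yw} with $h=l-x$ gives $g(x)=a\E[g(x+X)]$. If $x>k$, then \eqref{yw} with $h=x-l$ gives $g(x)=a\E[g(x-X)]$, because $\gamma_a$ is even. Hence $a^{s\wedge\tau_k}g(S_{s\wedge\tau_k})$ is a bounded martingale. Letting $s\to\infty$ shows that the right-hand side of \eqref{hit} solves \eqref{fyw}.
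\end{proof}

The factor $a^{\tau_k}$ amounts to killing the walk after a geometric number of steps. We see that $\kappa_k(a)$ is non-negative and non-decreasing in $a$. We use \eqref{hit} to define $\phi_{k,j}(1)$ and $\kappa_k(1)$. These are the limits as $a\to1$, so \eqref{dl} remains valid. For $0<a\leq1$, set
$$q_k=1-\sum_{j=1}^k\phi_{k,j},\qquad M_k=\sum_{j=1}^kj\phi_{k,j}+\frac{k+1}2q_k,$$
with $q_0=1$ and $M_0=1/2$. Thus $q_k$ is the probability that the killed walk misses the window. The quantity $M_k$ is its mean entrance point, if the missing mass is put at the center.

\begin{lemma}\label{ident}
For $k\geq1$,
\begin{equation}\label{id}
q_k=(1-\kappa_k)q_{k-1},\qquad M_k=(1+\kappa_k)M_{k-1}+\frac{q_k}2.
\end{equation}
In particular, $\prod_{j=1}^k(1+\kappa_j)\leq2k$ for every $\phi$ and every $a$.
\end{lemma}

\begin{proof}
Summing \eqref{dl} over $j$ gives the first identity. Let $\mu(k)=\sum_jj\phi_{k,j}$. Multiplying \eqref{dl} by $j$ and summing gives $\mu(k)=(1+\kappa_k)\mu(k-1)+k\kappa_kq_{k-1}$. Adding $kq_k/2=k(1-\kappa_k)q_{k-1}/2$ to both sides gives the second identity. Finally, $\prod_{j\leq k}(1+\kappa_j)\leq M_k/M_0$ and $M_k\leq k$.
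\end{proof}

The next lemma will allow us to pass from averages to individual lags.

\begin{lemma}\label{comp}
Let $k,h\geq1$ and $\rho>0$. If $\phi_{j+h}\leq\rho\phi_j$ for all $j\geq k$, then $\kappa_{k+h}(a)\leq\rho\kappa_k(a)$ for all $0<a\leq1$.
\end{lemma}

\begin{proof}
It is enough to treat $a<1$. Setting the coefficients to zero beyond a rank $p$ preserves the hypothesis. The autocovariances, hence the partial autocorrelations, converge as $p\to\infty$. So we may assume that the process is AR($p$). Then $\kappa_j=0$ for $j>p$, and summing \eqref{dl} over the order gives
$$\kappa_j=a\phi_j+\sum_{i\geq1}\kappa_{j+i}\,\phi_{j+i-1,i}.$$
By \eqref{dl}, $\phi_{j+h+i-1,i}\leq\phi_{j+i-1,i}$. The inequality $\kappa_{j+h}\leq\rho\kappa_j$ is trivial for $j>p$, and it follows for all $j\geq k$ by downward induction.
\end{proof}

From now on, the following assumption is always in force.

\begin{assumption}\label{aper}
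The support of $\phi$ has greatest common divisor one.
\end{assumption}

\noindent Otherwise, $y$ consists of independent interlaced copies of a process which satisfies it.

\subsection{Heavy tail case}

\begin{assumption}\label{tail}
The tail $\bphi$ is regularly varying with index $-\alpha$, where $0<\alpha<1$.
\end{assumption}

\noindent We call $\alpha$ the tail exponent. At lag $k$, the distance to instability is measured by
$$u_k(a)=\frac{1-a}{a\,\bphi(k)}.$$
Conditioning on the first step gives
\begin{equation}\label{first}
q_k=1-a+a\bphi(k)(1-L_k),\qquad L_k=\E\big[a^{\tau_k-1};\ \tau_k<\infty\ \big|\ X_1>k\big].
\end{equation}

Consider the driftless subordinator whose L\'evy measure has tail $x^{-\alpha}$. Let $(\zeta_i,R_i)$, $i\geq1$, be iid copies of its first passage time and overshoot above level one. Let $D_0$ be independent of them, with $\Pb[D_0>x]=(1+x)^{-\alpha}$ for $x\geq0$. Define
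$$D_i=R_iD_{i-1}-1,\qquad \nu=\inf\{i:D_i\leq0\},\qquad T=\sum_{i=1}^{\nu}D_{i-1}^\alpha\zeta_i\in(0,\infty].$$
The $D_i$ are the successive distances to a window of length one, and $T$ is the time needed to enter it. For $u\geq0$, set
$$Q(u)=u+1-\E[e^{-uT};\ T<\infty].$$
The next proposition is proved in the appendix.

\begin{proposition}\label{walk}
Under Assumption \ref{tail}, let $k=k_n\to\infty$ and $a=a_n\in(0,1]$ be such that $u_k(a)\to u\in[0,\infty)$. Then
$$L_k\to\E[e^{-uT};\ T<\infty],\qquad \frac{q_k}{\bphi(k)}\to Q(u).$$
We have $Q(u)=0$ if and only if $u=0$ and $\alpha\geq1/2$. In that case, $M_k/(k\bphi(k))$ tends to a positive finite constant which depends only on $\alpha$.
\end{proposition}

\section{The asymptotic setting}\label{asy}

We write $\kappa^*_k=\kappa_k(1)$ and call these numbers the partial autocorrelations at the unit root. We now give their spectral and statistical meaning.

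\medskip
Let $\eta$ be a finite symmetric measure on $(-\pi,\pi]$ with infinite support. Denote by $\kappa_k[\eta]\in(-1,1)$ the partial autocorrelations of a stationary process with spectral measure $\eta$. For $|z|<1$, let
$$F_\eta(z)=\frac1{\eta((-\pi,\pi])}\int\frac{e^{i\omega}+z}{e^{i\omega}-z}\,\eta(d\omega).$$
We use two classical facts on orthogonal polynomials, see \cite[Sections 2.7 and 3.2]{Si}.
\begin{itemize}
\item[(F1)] The measure $\eta$ has no atom at $0$ if and only if $\displaystyle\sum_{k}\prod_{j\leq k}\frac{1-\kappa_j[\eta]}{1+\kappa_j[\eta]}=\infty$.
\item[(F2)] There is a symmetric probability measure $\eta^\#$ with $F_{\eta^\#}=1/F_\eta$, and $\kappa_k[\eta^\#]=-\kappa_k[\eta]$ for all $k\geq1$.
\end{itemize}

Let $f(\omega)=|A(e^{i\omega})|^{-2}$, which is continuous and positive away from $0$. Define
$$\sigma(d\omega)=\frac1{2\pi}|1-e^{i\omega}|^2f(\omega)\,d\omega,\qquad V(h)=\frac1{2\pi}\int_{-\pi}^\pi(1-\cos(h\omega))f(\omega)\,d\omega.$$
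When $f$ is integrable, \eqref{ar} has a stationary solution with $a=1$, whose spectral density is $f/2\pi$, see \cite{GSS}. In general, $\sigma$ and $V$ are the limiting spectral measure of the increments and the limiting variogram.

\begin{proposition}\label{root}
The measure $\sigma$ is finite. Moreover:
\begin{itemize}
\item[(i)] If $f$ is integrable, then $\kappa^*_k=\kappa_k[f\,d\omega]$ for all $k$. In particular, $\kappa_1^*<1$.
\item[(ii)] Otherwise, $\kappa^*_1=1$, $\kappa^*_{k+1}=\kappa_k[\sigma^\#]$ for all $k\geq1$, and $\sigma^\#$ has no atom at $0$.
\end{itemize}
In both cases, $\kappa^*_k<1$ for $k\geq2$, and
\begin{equation}\label{div}
\sum_{k\geq2}\prod_{j=2}^k\frac{1-\kappa_j^*}{1+\kappa_j^*}=\infty.
\end{equation}
\end{proposition}

As in \cite{JR}, let $a_n<1$ tend to one, and let $y^n$ solve \eqref{ar} for $t\geq0$, with $a=a_n$ and $y^n_t=0$ for $t<0$. Let $\widehat\kappa^n_k$ be the partial autocorrelations computed from the empirical autocovariance
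$$\widehat\gamma^n(h)=\frac1n\sum_{t=0}^{n-|h|}y^n_ty^n_{t+|h|}.$$

\begin{proposition}\label{sample}
If $\E[X]=\infty$, then for each fixed $k$, $\widehat\kappa_k^n\to\kappa^*_k$ in probability.
\end{proposition}

Both propositions are proved in the appendix. They need no condition on the speed of $a_n$. For lags growing with $n$, we use the speed of \cite{JR}, with a different normalization of $\lambda$.

\begin{assumption}\label{speed}
There is $\lambda\in(0,\infty)$ such that $(1-a_n)/\bphi(n)\to\lambda$.
\end{assumption}

\section{Main results}\label{result}

\subsection{The light tail case}

\begin{theorem}\label{light}
We have $\sum_k\kappa^*_k<\infty$ if and only if $m=\E[X]$ is finite. In that case,
$$\kappa^*_1=1,\qquad\prod_{k\geq2}(1+\kappa^*_k)=m.$$
\end{theorem}

The mean $m$ is the only feature of $\phi$ which survives in the Ornstein-Uhlenbeck limit of \cite{JR}, and the theorem recovers it from the partial autocorrelations. Taking $\phi_1=\epsilon$ and $\phi_k=1-\epsilon$ with $\epsilon$ small shows that the bound $2k$ of Lemma \ref{ident} is sharp.

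\begin{proof}
Take $a=1$. Since $S_{\tau_k}=X_1$ when $X_1\leq k$, we have
\begin{equation}\label{sand}
q_k\leq\bphi(k),\qquad\E[X;X\leq k]\leq M_k\leq\E[X\wedge k].
\end{equation}
So $q_k\to0$ and $M_k\to m$. If $\kappa^*_1=1$, then \eqref{id} gives $q_k=0$ and $M_k=\prod_{j=2}^k(1+\kappa^*_j)$ for $k\geq1$. It remains to check that each of the two conditions implies $\kappa^*_1=1$.

If $m<\infty$, then $|A(e^{i\omega})|\leq m|\omega|$, so $f$ is not integrable and Proposition \ref{root} applies. If $\sum_k\kappa^*_k<\infty$, then $\prod_{j\geq2}(1-\kappa_j^*)>0$, and $q_k\to0$ forces $\kappa^*_1=1$.
\end{proof}

\subsection{The heavy tail case}

Set $G_\alpha(0)=\min(\alpha,1-\alpha)$ and, for $u>0$,
$$G_\alpha(u)=\alpha\Big(1-\frac{uQ'(u)}{Q(u)}\Big)=\alpha\,\frac{\E\big[1-(1+uT)e^{-uT}\big]}{u+\E\big[1-e^{-uT}\big]},$$
where both integrands equal one on $\{T=\infty\}$. This function is positive and continuous on $(0,\infty)$, and $uG_\alpha(u)\to\alpha$ as $u\to\infty$.

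\begin{theorem}\label{avg}
Under Assumption \ref{tail}, let $k=k_n\to\infty$ and $a=a_n\in(0,1]$ be such that $u_k(a)\to u\in[0,\infty)$. Then for all $0<b<c$,
$$\sum_{bk<j\leq ck}\kappa_j(a)\to\int_b^cG_\alpha(ut^\alpha)\,\frac{dt}t.$$
\end{theorem}

\begin{proof}
Note that $u_{\lfloor tk\rfloor}(a)\to ut^\alpha$ for $t>0$. If $Q(u)>0$, then \eqref{id} and Proposition \ref{walk} give
$$\prod_{bk<j\leq ck}(1-\kappa_j)=\frac{q_{\lfloor ck\rfloor}}{q_{\lfloor bk\rfloor}}\to\frac{c^{-\alpha}Q(uc^\alpha)}{b^{-\alpha}Q(ub^\alpha)}=\exp\Big(-\int_b^cG_\alpha(ut^\alpha)\frac{dt}t\Big).$$
This includes the case $u=0$, $\alpha<1/2$, in which $G_\alpha(0)=\alpha$.

If $Q(u)=0$, we use the second identity in \eqref{id}, in the form
$$1+\kappa_j=\frac{M_j}{M_{j-1}}\Big(1-\frac{q_j}{2M_j}\Big).$$
Since $q_j$ is non-increasing and $M_j$ is non-decreasing, Proposition \ref{walk} shows that
$$\sum_{bk<j\leq ck}\frac{q_j}{M_j}\leq ck\,\frac{q_{\lfloor bk\rfloor}}{M_{\lfloor bk\rfloor}}\to0.$$
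Therefore $\prod_{bk<j\leq ck}(1+\kappa_j)\sim M_{\lfloor ck\rfloor}/M_{\lfloor bk\rfloor}\to(c/b)^{1-\alpha}$, and here $G_\alpha(0)=1-\alpha$.

In both cases, cutting $(b,c]$ into short intervals shows that $\max_{bk<j\leq ck}\kappa_j\to0$. The result follows by taking logarithms.
\end{proof}

Averaging cannot be avoided under Assumption \ref{tail} alone, since $\kappa_k(a)\geq a\phi_k$ and $k\phi_k$ may be unbounded. For individual lags, we need a local condition.

\begin{assumption}\label{local}
The sequence $\phi_k$ is regularly varying with index $-1-\alpha$, where $0<\alpha<1$.
\end{assumption}

\noindent It implies Assumption \ref{tail}, and it is equivalent to it when $\phi$ is eventually non-increasing.

\begin{theorem}\label{unif}
The function $G_\alpha$ is continuous and non-increasing on $[0,\infty)$. Under Assumption \ref{local},
$$\sup_{0<a\leq1}\Big|\frac{k\,\kappa_k(a)}{G_\alpha(u_k(a))}-1\Big|\underset{k\to\infty}{\longrightarrow}0.$$
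In particular, $k\kappa^*_k\to\min(\alpha,1-\alpha)$.
\end{theorem}

\begin{proof}
By \cite[Theorem 1.5.3]{BGT}, $\rho_k=\sup\{\phi_j/\phi_i:j\geq i\geq k\}$ tends to one. For $0<b<1<c$ and large $k$, Lemma \ref{comp} gives
\begin{equation}\label{squeeze}
\frac1{\rho_k(\lfloor ck\rfloor-k)}\sum_{k<j\leq ck}\kappa_j\ \leq\ \kappa_k\ \leq\ \frac{\rho_{\lfloor bk\rfloor}}{k-\lfloor bk\rfloor}\sum_{bk<j\leq k}\kappa_j.
\end{equation}
It suffices to consider sequences $k\to\infty$ and $a\in(0,1]$ with $u_k(a)\to u\in[0,\infty]$.

If $u<\infty$, we apply Theorem \ref{avg} in \eqref{squeeze} and let $b,c\to1$. This gives $k\kappa_k(a)\to G_\alpha(u)$. Since $\kappa_k$ is non-decreasing in $a$ and $u_k$ is decreasing in $a$, the function $G_\alpha$ is non-increasing. To check continuity at $0$, let $v_l\downarrow0$. We can choose $k_l\geq l$ and $a_l$ with $u_{k_l}(a_l)=v_l$ and $|k_l\kappa_{k_l}(a_l)-G_\alpha(v_l)|\leq1/l$. The case $u=0$ then gives $G_\alpha(v_l)\to G_\alpha(0)$. So the ratio in the statement tends to one when $u<\infty$.

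Let $u=\infty$ and $t>0$. As $L_k$ is non-decreasing in $a$, Proposition \ref{walk} gives $\limsup L_{\lfloor tk\rfloor}\leq\E[e^{-vT}]$ for every $v>0$. Hence $L_{\lfloor tk\rfloor}\to0$, and by \eqref{first},
$$\frac{q_{\lfloor tk\rfloor}}{1-a}=1+\frac{t^{-\alpha}+o(1)}{u_k(a)}.$$
By \eqref{id}, $u_k(a)\sum_{bk<j\leq ck}\kappa_j\to b^{-\alpha}-c^{-\alpha}$ for all $0<b<c$. Now \eqref{squeeze} gives $k\kappa_k(a)\sim\alpha/u_k(a)\sim G_\alpha(u_k(a))$.
\end{proof}

In the setting of \cite{JR}, this yields three ranges of lags.

\begin{corollary}\label{three}
Under Assumptions \ref{speed} and \ref{local}, if $k=k_n\to\infty$, then
$$\kappa_k(a_n)\sim\begin{cases}\min(\alpha,1-\alpha)/k&\text{if }k/n\to0,\\ G_\alpha(\lambda t^\alpha)/k&\text{if }k/n\to t\in(0,\infty),\\ \phi_k/(1-a_n)&\text{if }k/n\to\infty.\end{cases}$$
\end{corollary}

\subsection{The converse}

In the next theorem, no regularity is assumed on $\phi$.

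\begin{theorem}\label{conv}
Let $\theta\in(0,\infty)$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $c>1$, $\sum_{k<j\leq ck}\kappa^*_j\to\theta\log c$ as $k\to\infty$.
\item[(ii)] We have $\theta\leq1/2$, and Assumption \ref{tail} holds with $\alpha=\theta$ or $\alpha=1-\theta$.
\end{itemize}
When they hold, $\alpha=\theta$ if $\kappa^*_1<1$, and $\alpha=1-\theta$ if $\kappa^*_1=1$.
\end{theorem}

Thus the choice between the two exponents is made by the first lag alone.

\begin{proof}
Theorem \ref{avg} with $a=1$ shows that (ii) implies (i). Assume (i), and take $a=1$ throughout. Letting $c\to1$ shows that $\kappa_k\to0$. The measure with masses $\kappa_j$ at the points $j/k$ converges vaguely to $\theta\,dt/t$ on $(0,\infty)$, and its masses on dyadic intervals are uniformly bounded. Hence, by Potter's bounds, a regularly varying sequence $h_j$ with index $\beta$ satisfies
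\begin{equation}\label{kar}
\sum_{j\leq k}\kappa_jh_j\sim\frac\theta\beta h_k\quad\text{if }\beta>0,\qquad\qquad\sum_{j>k}\kappa_jh_j\sim\frac\theta{|\beta|}h_k\quad\text{if }\beta<0.
\end{equation}

\medskip\noindent\emph{Step 1: the exponent.} The products $P^\pm_k=\prod_{j=2}^k(1\pm\kappa_j)$ are positive and regularly varying with indices $\pm\theta$. So \eqref{div} forces $\theta\leq1/2$. By \eqref{id},
$$q_k=(1-\kappa_1)P^-_k,\qquad M_k=P_k^+\Big(1+\frac12\sum_{j=2}^k\frac{q_j}{P^+_j}\Big).$$
If $\kappa_1=1$, then $q_k=0$ and $M_k=P_k^+$, and we put $\alpha=1-\theta$. If $\kappa_1<1$, we put $\alpha=\theta$. The last sum then diverges by \eqref{div}, and Karamata's theorem gives $kq_k/M_k\to2(1-2\theta)$, including when $\theta=1/2$. In both cases, $M_k$ is regularly varying with index $1-\alpha$, the ratio $kq_k/M_k$ converges, $0<\alpha<1$ and $\alpha+\theta\leq1$.

\medskip\noindent\emph{Step 2: the moments.} Let $\mu_l(k)=\sum_jj^l\phi_{k,j}$. We claim that for each $l\geq1$, the ratio $\mu_l(k)/(k^{l-1}M_k)$, which lies in $[0,1]$, converges. For $l=1$, this follows from Step 1. For $l\geq2$, \eqref{dl} and the binomial formula give
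$$\mu_l(k)=\big(1-(-1)^l\kappa_k\big)\mu_l(k-1)+\kappa_ke_l(k),$$
where
$$e_l(k)=k^lq_{k-1}-\sum_{i=1}^{l-1}\binom li(-1)^ik^{l-i}\mu_i(k-1).$$
By induction, $e_l(k)/(k^{l-1}M_k)$ converges. With $P=P^-$ for even $l$ and $P=P^+$ for odd $l$,
$$\mu_l(k)=P_k\Big(\mu_l(1)+\sum_{j=2}^k\kappa_j\frac{e_l(j)}{P_j}\Big).$$
The sequence $j^{l-1}M_j/P_j$ is regularly varying with index at least $l-\alpha-\theta\geq1$. So the claim follows from \eqref{kar}.

\medskip\noindent\emph{Step 3: a bound on the tail.} By \eqref{hit}, $0\leq\phi_{p,j}-\phi_j\leq\bphi(p)$, so $\phi_{p,j}\to\phi_j$ as $p\to\infty$. Summing \eqref{dl} over the orders $p>2k$ and over $j\leq k$ gives
$$\bphi(k)=q_{2k}+\sum_{k<j\leq2k}\phi_{2k,j}+\sum_{p>2k}\kappa_p\sum_{j\leq k}\phi_{p-1,p-j}.$$
The first two terms add up to at most $M_{2k}/k$. In the last one, $p-j>p/2$, so the inner sum is at most $2M_p/p$. By \eqref{kar}, there is a constant $C$ such that $\bphi(k)\leq CM_k/k$.

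\medskip\noindent\emph{Step 4: conclusion.} Let $A_k(z)=1-\sum_j\phi_{k,j}z^j$, and fix an integer $B\geq1$. By Steps 1 and 2 and dominated convergence,
$$\frac k{M_k}A_k(e^{-B/k})=\frac{kq_k}{M_k}-\sum_{l\geq1}\frac{(-B)^l}{l!}\,\frac{\mu_l(k)}{k^{l-1}M_k}$$
has a finite limit. Taking $k=BN$, we see that $NA_{BN}(e^{-1/N})/M_N$ has a finite limit as $N\to\infty$. By \eqref{hit}, $|A_k(z)-A(z)|\leq\bphi(k)$ for $0\leq z\leq1$. So Step 3 gives
$$\limsup_{N\to\infty}\frac N{M_N}\big|A_{BN}(e^{-1/N})-A(e^{-1/N})\big|\leq CB^{-\alpha}.$$
Since $B$ is arbitrary, $NA(e^{-1/N})/M_N$ converges. Its limit is positive, because by \eqref{sand},
$$A(e^{-1/N})=\E[1-e^{-X/N}]\geq(1-e^{-1})\frac{\E[X\wedge N]}N\geq(1-e^{-1})\frac{M_N}N.$$
The monotone function $s\mapsto1-\E[e^{-sX}]$ is therefore regularly varying at $0$ with index $\alpha\in(0,1)$. By the Tauberian theorem \cite[Corollary 8.1.7]{BGT}, this is equivalent to Assumption \ref{tail}.
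\end{proof}

\subsection{The exact duality}

Under Assumption \ref{tail}, $X$ is in the domain of attraction of a positive stable law, so that
\begin{equation}\label{cf}
|A(e^{i\omega})|\sim\Gamma(1-\alpha)\,\bphi(1/|\omega|),\qquad\omega\to0,
\end{equation}
see \cite[Section XVII.5]{Fe}. Thus $f$ is regularly varying at $0$ with index $-2\alpha$.

\begin{theorem}\label{dual}
Suppose that $\phi$ is non-increasing and satisfies Assumption \ref{tail} with $\alpha>1/2$. Define
$$\widetilde\phi_j=\sum_{w\geq1}(\phi_{j+w}-\phi_{j+w+1})\frac{V(w)}{V(1)},\qquad j\geq1.$$
Then $\widetilde\phi$ is an aperiodic probability distribution which satisfies Assumption \ref{tail} with exponent $1-\alpha$. The stationary AR($\infty$) process with coefficients $\widetilde\phi$ has partial autocorrelations
$$\widetilde\kappa_k=\kappa^*_{k+1},\qquad k\geq1.$$
\end{theorem}

\begin{proof}
By \eqref{cf}, $f$ is not integrable but $|\omega|f(\omega)$ is. Let $F=F_\sigma$ and
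$$\widetilde A(z)=\frac{A(z)F(z)}{1-z},\qquad|z|<1.$$
We first compute the coefficients of $\widetilde A$. Put $\delta_h=V(h+1)-V(h)$ for $h\in\mathbb Z$, so that $\delta_{-1-h}=-\delta_h$. The Fourier coefficients of $\sigma$ are $\delta_h-\delta_{h-1}$, and its mass is $2\delta_0$. Hence
$$\frac{F(z)}{1-z}=\sum_{h\geq0}\frac{\delta_h}{\delta_0}z^h.$$
As $\mathrm{Re}\,A\geq0$, we have $|1-a+aA|\geq a|A|$. So $\gamma_a(h)-\gamma_a(h+1)$ is bounded by $a^{-2}\int|\omega|f(\omega)d\omega$, and it tends to $\delta_h$ as $a\to1$. By \eqref{yw} and dominated convergence, $\delta_j=\sum_{i\geq1}\phi_i\delta_{j-i}$ for $j\geq1$. The coefficient of $z^j$ in $\delta_0\widetilde A$ is therefore
$$\delta_j-\sum_{i\leq j}\phi_i\delta_{j-i}=\sum_{i>j}\phi_i\delta_{j-i}=-\sum_{w\geq0}\phi_{j+1+w}\delta_w=-\delta_0\widetilde\phi_j.$$
The last step is a summation by parts, valid because $V(w)=O(w)$ and $w\phi_w\to0$. Thus $\widetilde A(z)=1-\sum_j\widetilde\phi_jz^j$. All the $\widetilde\phi_j$ are positive, since $\phi$ is non-increasing and not eventually constant. As $\widetilde A>0$ on $[0,1)$, their sum is at most one.

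Next we identify $\sigma^\#$. Its absolutely continuous part has a density proportional to the boundary values of
$$\mathrm{Re}\frac1F=\frac{\mathrm{Re}\,F}{|F|^2},$$
that is, to $|1-e^{i\omega}|^2f(\omega)/|F(e^{i\omega})|^2=|\widetilde A(e^{i\omega})|^{-2}$. The density of $\sigma$ is continuous and positive away from $0$, so $1/F$ is bounded near every point of the circle other than $1$. The singular part of $\sigma^\#$ is then carried by $\{0\}$, and it vanishes by Proposition \ref{root}. Hence $\sigma^\#$ is proportional to $|\widetilde A(e^{i\omega})|^{-2}d\omega$, and its partial autocorrelations are $\kappa^*_{k+1}$.

Suppose that $\widetilde a=\sum_j\widetilde\phi_j<1$. By \eqref{id} and \eqref{first}, applied to $\widetilde\phi/\widetilde a$ with $a=\widetilde a$, we would have $\prod_{k\geq1}(1-\kappa^*_{k+1})\geq1-\widetilde a>0$. This contradicts Theorem \ref{light}, so $\widetilde\phi$ is a probability distribution. It falls under case (i) of Proposition \ref{root}, and its partial autocorrelations at the unit root are $\widetilde\kappa_k=\kappa^*_{k+1}$. By Theorem \ref{avg}, they satisfy condition (i) of Theorem \ref{conv} with $\theta=1-\alpha$. Since $\widetilde\kappa_1<1$, the tail exponent of $\widetilde\phi$ is $1-\alpha$.
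\end{proof}

For example, let $A(z)=(1-z)^\alpha$ with $\alpha>1/2$, and put $d=1-\alpha$. Then $\sigma$ is the spectral measure of an ARFIMA$(0,-d,0)$ process. Hosking's formula and Proposition \ref{root} give $\kappa_k^*=(1-\alpha)/(k-\alpha)$, so in this special case the constant $1-\alpha$ can already be read from \cite{Ho}. The dual process has $\widetilde\kappa_k=d/(k+d)$.

\section{Application to volatility modeling}\label{volat}

Let $y^n$ model the log-volatility, as in \cite[Section 5]{JR}, and let Assumption \ref{local} hold. By Proposition \ref{sample} and Theorem \ref{unif}, the statistic $k\widehat\kappa^n_k$ tends in probability to $\min(\alpha,1-\alpha)$ when $n\to\infty$ and then $k\to\infty$. The limit of $k\kappa_k$ has been suggested as a way to estimate the memory parameter $d$, see \cite[Section 2]{I08}.

\subsection{The case $\alpha<1/2$}

At the unit root, the process has long memory with $d=\alpha$, and the statistic returns the correct value. This agrees with Inoue's law. Theorem \ref{conv} shows that, for non-negative coefficients, regular variation of the tail is exactly what its averaged form requires.

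\subsection{The case $\alpha>1/2$}

The scaling limit is rough, with Hurst parameter $H=\alpha-1/2$. Yet the statistic returns a legitimate long memory parameter, namely
$$d=\frac12-H.$$
For non-increasing coefficients, Theorem \ref{dual} exhibits a long memory process which reproduces every $\kappa^*_k$ with $k\geq2$, one lag earlier. The two models differ at the first lag, where $\kappa^*_1=1$ for the rough one.

The value $H\simeq0.1$ found in \cite{GJR} corresponds to $d\simeq0.4$, which is the value reported for log-volatility in \cite{ABDL}. It is observed by simulation in \cite{GJR} that rough models can mislead long memory diagnostics. Our results prove such an effect for partial autocorrelations. They do not cover the estimators used in \cite{ABDL}, so we record the numerical agreement only as an observation.

\subsection{The case $\alpha=1/2$}

This case, which is related in \cite{JR} to multifractal models, is the fixed point of the duality. It gives $\kappa^*_k\sim1/(2k)$. By Theorem \ref{conv}, no coefficient sequence satisfying Assumption \ref{aper} gives $\kappa^*_k\sim\theta/k$ with $\theta>1/2$.

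\appendix

\section{Appendix}

\subsection{Proof of Proposition \ref{walk}}

Note that $a\to1$ and that $a^N=\exp(-(u+o(1))\bphi(k)N)$ for $N\geq0$. So, by \eqref{first}, the convergence of $q_k/\bphi(k)$ follows from that of $L_k$.

\medskip\noindent\emph{The limiting chain.} By the Dynkin-Lamperti theorem \cite[Section XIV.3]{Fe}, $R_1$ has density
$$\frac{\sin(\pi\alpha)}{\pi}\,\frac{x^{-\alpha}}{1+x},\qquad x>0.$$
Hence $\E[R_1^s]=\sin(\pi\alpha)/\sin(\pi(\alpha-s))$ for $s$ near $0$, and $\E[\log R_1]=\pi\cot(\pi\alpha)$. With $\Pi_i=R_1\cdots R_i$ and $Z=\sum_{i\geq1}\Pi_i^{-1}$,
$$D_r=\Pi_r\Big(D_0-\sum_{i=1}^r\Pi_i^{-1}\Big),\qquad\{\nu=\infty\}=\{D_0\geq Z\}.$$
If $\alpha\geq1/2$, then $\liminf\Pi_i=0$, so $Z=\infty$ and $\nu<\infty$ almost surely. If $\alpha<1/2$, then $\Pi_i$ grows exponentially and $Z<\infty$. As $D_0$ is independent of $Z$, with a continuous and unbounded law, we get $\Pb[\nu=\infty]>0$, and $D_r\to\infty$ almost surely on this event.

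On $\{\nu=\infty\}$, we have $D_{i-1}>1/R_i$ for all $i$, so $T\geq\sum_iR_i^{-\alpha}\zeta_i=\infty$. Thus $T<\infty$ exactly when $\nu<\infty$, and the statement on the zeros of $Q$ follows.

\medskip\noindent\emph{A fixed number of passages.} We condition on $X_1>k$. After its first step, the walk is at distance $X_1-k$ from the window, and $(X_1-k)/k$ converges in law to $D_0$. From distance $\ell\geq1$, it moves in one direction until its steps add up to at least $\ell$. We call this a passage, and we denote by $N(\ell)$ its number of steps and by $O(\ell)\geq0$ the excess over $\ell$. If $O(\ell)-(k-1)\leq0$, the walk has entered the window. Otherwise, this number is its new distance to the window, on the other side.

The process $\ell^{-1}\sum_{i\leq t/\bphi(\ell)}X_i$ converges in the Skorohod topology to the subordinator of Section \ref{gs}. The latter almost surely jumps from strictly below level one to strictly above it. Therefore, if $\ell/k\to x>0$,
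$$\big(\bphi(k)N(\ell),\,O(\ell)/k\big)\ \text{ converges in law to }\ (x^\alpha\zeta_1,\,xR_1).$$
We apply this inductively, using the Markov property and $\Pb[D_i=0]=0$. For each fixed $r$, the rescaled durations and final distances of the first $r$ passages converge jointly in law to $(D_{i-1}^\alpha\zeta_i,D_i)$, $i\leq r\wedge\nu$.

Write $L_k=L_k^{\leq r}+L_k^{>r}$, according to whether the walk enters the window within $r$ passages or later. We have shown that
$$L_k^{\leq r}\to\E[e^{-uT};\ \nu\leq r],\qquad\limsup L_k^{>r}\leq\E\Big[\exp\Big(-u\sum_{i=1}^rD_{i-1}^\alpha\zeta_i\Big);\ \nu>r\Big].$$
If $u>0$ or $\alpha\geq1/2$, the last bound tends to zero as $r\to\infty$, which proves the convergence of $L_k$.

\medskip\noindent\emph{The case $u=0$, $\alpha<1/2$.} We must show that the walk does not come back from far away. By \eqref{cf}, $f$ is integrable. So $\gamma=\lim_{a\to1}\gamma_a$ is bounded and non-negative, has spectral density $f/2\pi$, and satisfies \eqref{yw} with $a=1$. By \eqref{cf}, Potter's bounds and dominated convergence,
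$$\sum_{|h|<k}(k-|h|)\gamma(h)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\sin^2(k\omega/2)}{\sin^2(\omega/2)}f(\omega)\,d\omega$$
is regularly varying with index $1+2\alpha$. Its increments are $2\Lambda(k)-\gamma(0)$, where $\Lambda(k)=\sum_{h=0}^k\gamma(h)$ is non-decreasing. By the monotone density theorem, $\Lambda$ is regularly varying with index $2\alpha$.

Let $g(x)=\sum_{l=1}^k\gamma(l-x)$. As in Proposition \ref{rep}, $g(S_{s\wedge\tau_k})$ is a non-negative martingale. We have $g\geq\Lambda(\lfloor k/2\rfloor)$ on the window, and $g=\Lambda(\ell+k-1)-\Lambda(\ell-1)$ at distance $\ell$ from it. So, if $\ell/k\to x>0$, the probability of ever entering the window from distance $\ell$ is at most $p(x)+o(1)$, where
$$p(x)=\min\big\{1,\ 4^\alpha\big((1+x)^{2\alpha}-x^{2\alpha}\big)\big\}.$$
Hence $\limsup L_k^{>r}\leq\E[p(D_r);\ \nu>r]$. This tends to zero as $r\to\infty$, because $p$ vanishes at infinity and $D_r\to\infty$ on $\{\nu=\infty\}$.

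\medskip\noindent\emph{The mean entrance point.} Let $u=0$ and $\alpha\geq1/2$. We have
$$M_k=a\E[X;X\leq k]+\bphi(k)\,\E\big[a^{\tau_k}S_{\tau_k};\ \tau_k<\infty\ \big|\ X_1>k\big]+\frac{k+1}2q_k.$$
By Karamata's theorem, the first term is equivalent to $\frac\alpha{1-\alpha}k\bphi(k)$. The third one is $o(k\bphi(k))$. For the second one, recall that $\nu<\infty$ almost surely. So, given $X_1>k$, $a^{\tau_k}$ tends to one in probability and $S_{\tau_k}/k\in[0,1]$ converges in law. Its limit is $-D_\nu$ if $\nu$ is odd and $1+D_\nu$ if $\nu$ is even. This ends the proof. \qed

\subsection{Proof of Proposition \ref{root}}

By Assumption \ref{aper}, there is $c>0$ such that
$$\mathrm{Re}\,A(e^{i\omega})=\sum_j\phi_j(1-\cos(j\omega))\geq c|1-e^{i\omega}|^2.$$
The function $\mathrm{Re}(1/A)$ is positive and harmonic in the unit disc. By Fatou's lemma, its boundary values $f(\omega)\mathrm{Re}\,A(e^{i\omega})$ are integrable. Hence $\sigma$ and $V$ are finite. We now need a continuity lemma.

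\begin{lemma}\label{cont}
Let $\gamma^n$ be even, strictly positive definite sequences, with partial autocorrelations $\kappa^n_k$. Suppose that $\gamma^n(0)\to\infty$ and $\gamma^n(0)-\gamma^n(h)\to V(h)$ for all $h$. Then $\kappa^n_1\to1$ and $\kappa^n_{k+1}\to-\kappa_k[\sigma]$ for all $k\geq1$.
\end{lemma}

\begin{proof}
Clearly $\kappa^n_1=\gamma^n(1)/\gamma^n(0)\to1$. Write the predictor of order $k+1$ as
$$1-\sum_{j=1}^{k+1}\phi^n_{k+1,j}z^j=q^n+(1-z)\sum_{i=0}^kb^n_iz^i.$$
By \eqref{dl}, the $b_i^n$ are bounded in $n$, and $q^n=\prod_{j\leq k+1}(1-\kappa^n_j)\to0$. Moreover, $b^n_0=1-q^n$ and $b^n_k=\kappa^n_{k+1}$. Subtracting the equations \eqref{fyw} at lags $l$ and $l+1$ gives, for $1\leq l\leq k$,
$$q^n\big(\gamma^n(l)-\gamma^n(l+1)\big)+\sum_{i=0}^kb^n_i\big(2\gamma^n(l-i)-\gamma^n(l-i-1)-\gamma^n(l-i+1)\big)=0.$$
The first term tends to zero, and the last bracket tends to $\int\cos((l-i)\omega)\sigma(d\omega)$. So any limit point of $(-b^n_1,\ldots,-b^n_k)$ solves the system \eqref{fyw} for the measure $\sigma$, whose solution is unique.
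\end{proof}

Recall that $|1-a+aA|\geq a|A|$. If $f$ is integrable, then $\gamma_a$ converges to the autocovariance with spectral density $f/2\pi$, which gives (i).

Otherwise, $\gamma_a(0)\to\infty$ by Fatou's lemma, and $\gamma_a(0)-\gamma_a(h)\to V(h)$ by dominated convergence. Lemma \ref{cont} and (F2) give the values of $\kappa^*_k$ in (ii). Furthermore,
$$\sigma^\#(\{0\})=\lim_{r\uparrow1}\frac{1-r}{(1+r)F_\sigma(r)}=\lim_{r\uparrow1}\ \sigma((-\pi,\pi])\Big(\int\frac{(1+r)^2}{|e^{i\omega}-r|^2}\,\sigma(d\omega)\Big)^{-1}=0,$$
again by Fatou's lemma. Finally, \eqref{div} follows from (F1), applied to $f\,d\omega$ in case (i) and to $\sigma^\#$ in case (ii). \qed

\subsection{Proof of Proposition \ref{sample}}

Fix $h\geq1$. For $n\geq h$,
$$2\big(\widehat\gamma^n(0)-\widehat\gamma^n(h)\big)=\frac1n\sum_{t=0}^n(y^n_t-y^n_{t-h})^2+\frac1n\sum_{t=n-h+1}^n(y^n_t)^2.$$
We have $\psi^{a_n}_j\leq\psi^1_j\leq1$. So the second term has expectation at most $hn^{-1}\sum_{j\leq n}\psi^1_j$, which tends to zero by the elementary renewal theorem.

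For the first term, write $y^n_t-y^n_{t-h}=\sum_{j=0}^tc^n_j\varepsilon_{t-j}$, where $c^n$ has generating function $(1-z^h)/(1-a_n+a_nA(z))$. By Parseval's identity and dominated convergence, $c^n$ converges in $\ell^2$ to a sequence $c$ with $\|c\|^2=2V(h)$. The process $x_t=\sum_{j\geq0}c_j\varepsilon_{t-j}$ is stationary and ergodic, and
$$\E\big[(y^n_t-y^n_{t-h}-x_t)^2\big]\leq\|c^n-c\|^2+\sum_{j>t}c_j^2.$$
By the ergodic theorem, $\widehat\gamma^n(0)-\widehat\gamma^n(h)\to V(h)$ in probability.

If $f$ is integrable, the same argument applied to $y^n_t$ gives $\widehat\gamma^n(0)\to\frac1{2\pi}\int f$ in probability. We conclude by Proposition \ref{root}(i).

Otherwise, Fatou's lemma shows that the Ces\`aro means of $V$ tend to infinity, so $V$ is unbounded. Since $2\widehat\gamma^n(0)\geq\widehat\gamma^n(0)-\widehat\gamma^n(h)$ for every $h$, we get $\widehat\gamma^n(0)\to\infty$ in probability. The sequence $\widehat\gamma^n$ is strictly positive definite as soon as $\widehat\gamma^n(0)>0$. We conclude by applying Lemma \ref{cont} along almost surely convergent subsequences. \qed

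\end{document}
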